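\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Var}{\operatorname{Var}}

\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{The Exact Range in Which Many Particle Filters Can Be Pooled at the Full Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The particle swarm filter averages $N_\theta$ independent particle filters, each run with $N_X$ particles at a randomly drawn parameter. Brown (2020) stated a central limit theorem for it at the rate $(N_XN_\theta)^{-1/2}$. This paper shows that the plain average does not have that rate, and determines exactly when another combination of the same output does. For models that are $s$-H\"older in a $d$-dimensional parameter, the rate is attainable in worst-case root mean squared error if and only if $N_X\ge d/(2s)-1$ and $N_X=O(N_\theta^{2s/d})$. Strictly inside this range, an explicit estimator satisfies a central limit theorem centred at the target, even when $N_X$ is fixed. The term due to parameter sampling disappears from the asymptotic variance.
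\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Overview}

A forecast from a state-space model with unknown parameters can be formed by integrating a filtering expectation $\Phi(\theta)$ against a prior, or an earlier posterior, $\pi$. The particle swarm filter of \citet{brown} estimates $I=\pi(\Phi)$ by drawing $N_\theta$ parameters from a proposal $\rho$, running a filter with $N_X$ particles at each, and averaging with weights $w=d\pi/d\rho$. Theorem~8 of that paper states that this average $\bar I$ satisfies
\begin{equation}\label{eq:claim}
\sqrt{N_XN_\theta}\,(\bar I-I)\overset{\text{D}}{\to}\mathcal N\big(0,\ \Var_\rho(w\Phi)+\pi(w\V)\big)
\end{equation}
as $N_X,N_\theta\to\infty$, where $\V_\theta$ is the asymptotic variance of one filter. This would be the full Monte Carlo rate in the total number of particles.

Statement \eqref{eq:claim} is false, because the error from sampling the parameters has order $N_\theta^{-1/2}$ however large $N_X$ is (Proposition~\ref{prop:plain}). We ask whether the rate can be had from the same simulation by changing only the final averaging step. For models that are $s$-H\"older in $\theta\in[0,1]^d$, the answer is yes exactly when
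\begin{equation}\label{eq:window}
N_X\ge\frac{d}{2s}-1\qquad\text{and}\qquad N_X=O\big(N_\theta^{2s/d}\big).
\end{equation}
There are three results.
\begin{itemize}
\item A pooled estimator $\hat I$ has root mean squared error at most a constant times
\[
(N_XN_\theta)^{-1/2}+N_\theta^{-1/2-s/d}+N_\theta^{-(N_X+1)s/d}
\]
for all $s>0$ and $N_X\ge1$, with no logarithmic factors (Theorem~\ref{thm:rate}).
\item If $N_X>d/(2s)-1$ and $N_X=o(N_\theta^{2s/d})$, then $\sqrt{N_XN_\theta}(\hat I-I)$ is asymptotically normal with mean zero, and its variance can be estimated from the same run. When $N_X\to\infty$ the variance is $\pi(w\V)$, so the first term in \eqref{eq:claim} is removed (Theorem~\ref{thm:clt}).
\item Outside \eqref{eq:window}, no function of the swarm's output has worst-case error of order $(N_XN_\theta)^{-1/2}$ (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Work}

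The plain average is a nested Monte Carlo estimator. Such estimators typically have standard deviation of order $N_\theta^{-1/2}$ and bias of order $N_X^{-1}$, which gives $(N_XN_\theta)^{-1/3}$ at best \citep{gordy,rainforth}. The corresponding bias of averaged particle filters is studied by \citet{verge}. Randomized debiasing \citep{rhee,blanchetglynn} can restore the square-root rate in the expected cost without smoothness in $\theta$. It uses inner samples of random and unbounded size, so it is a different simulation from the swarm.

Another line of work exploits smoothness. \citet{wang} regress inner averages on the outer variable and approach the square-root rate when the regression function is smooth enough. \citet{chen} use kernel quadrature at both levels, which also needs smoothness in the inner variable. The closest result is that of \citet{blanchet}. Extending \citet{bakhvalov}, they identify the minimax rate $n^{-1/2-\gamma}+n^{-1/2-s/d}$ for integrating a H\"older function observed at $n$ random points with centred Gaussian noise of size $n^{-\gamma}$. The upper edge of \eqref{eq:window} is the counterpart of their result. Particle filter output, however, is a biased ratio built from dependent particles, and this produces the lower edge.

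For $N_X=1$ the lower edge reads $s\ge d/4$, the classical threshold for root-$n$ estimation of nonlinear integral functionals \citep{birge,robins}. To our knowledge, the threshold $s\ge d/(2N_X+2)$ for general $N_X$ is new, as is the central limit theorem.

Several tools are borrowed. Fitted control variates are standard \citep{oates}. Multiplying undersmoothed estimates from disjoint subsamples, so that their biases multiply, is due to \citet{newey}; see also \citet{mcclean}. Estimating equations that are insensitive to a nuisance to high order are used for panel data by \citet{bonhomme}. Geometric series for reciprocals appear in \citet{lyne}. Grouping particles by their first ancestor comes from \citet{chan} and \citet{lee}. The case $j=2$ of Lemma~\ref{lem:unbiased} is in the latter paper, and related expansions of all orders are in \citet{delmoral}. The lower bounds use priors with matching moments \citep{lepski} and a cell-by-cell comparison of mixtures \citep{robins}.

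Section~\ref{sec:def} defines the estimator. Section~\ref{sec:theory} proves the theorems, using lemmas whose proofs are in the appendix. Section~\ref{sec:sv} verifies the assumptions for a stochastic volatility model.

\section{Definitions and Algorithms}\label{sec:def}

\subsection{General Notation}

From now on $n=N_\theta$, $m=N_X$ and $\alpha=s/d$. We write $\nu(h)=\int h\,d\nu$ for a measure, $Th(x)=\int T(x,dx')h(x')$ for a kernel, and $\|Z\|_2=(\E Z^2)^{1/2}$ for a random variable. Also $(m)_j=m(m-1)\cdots(m-j+1)$.

Let $s_0=\lceil s\rceil-1$. The $C^s$ norm of a function on $[0,1]^d$ is the largest supremum norm of its partial derivatives of order at most $s_0$, plus the largest $(s-s_0)$-H\"older constant of those of order $s_0$. All kernels and functions are jointly measurable.

\subsection{State-Space Models}

Fix a time $t\ge1$ and observations $y_{1:t}$. On an arbitrary measurable state space, the model has initial law $\mu_\theta$, transition kernel $F_\theta$ and observation density $g_\theta(x,y)$. Put
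\[
T_{\theta,1}(dx)=\mu_\theta(dx)g_\theta(x,y_1),\qquad
T_{\theta,u}(x,dx')=F_\theta(x,dx')g_\theta(x',y_u)\quad(u\ge2).
\]
The unnormalized filter at time $u$ is $\gamma_{\theta,u}=T_{\theta,1}\cdots T_{\theta,u}$. An omitted time index means $t$. The likelihood is $L(\theta)=\gamma_\theta(1)$, and the filter is $\phi_\theta=\gamma_\theta/L(\theta)$.

\subsection{Quantities of Interest}

For a test function $f(x,\theta)$, such as $\E[y_{t+1}\mid x_t=x,\theta]$, the target is the same as in \citet{brown}:
\[
I=\pi(\Phi),\qquad \Phi(\theta)=\phi_\theta(f)=\gamma_\theta(f)/L(\theta).
\]
Here $f$ is integrated in its first argument. We write $\bar f=f-\Phi(\theta)$.

\subsection{Particle Filters}

We use sequential importance sampling with multinomial resampling (SISR), with proposals $Q_{\theta,u}$ and weight functions $W_{\theta,u}=dT_{\theta,u}/dQ_{\theta,u}$. We drop $\theta$ when only one filter is involved.

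At time $1$, draw $X_1^1,\dots,X_1^m$ independently from $Q_1$, and set $W_1^j=W_1(X_1^j)$ and $E_1^j=j$. At time $u\ge2$, independently for each $j$, choose a parent $j'$ with probability proportional to $W_{u-1}^{j'}$, draw $X_u^j\sim Q_u(X_{u-1}^{j'},\cdot)$, and set $W_u^j=W_u(X_{u-1}^{j'},X_u^j)$ and $E_u^j=E_{u-1}^{j'}$. The label $E_u^j$ records the first ancestor and does not affect the simulation.

With $\hat L_0=1$, define
\begin{gather*}
G_{u,e}(h)=\frac{\hat L_{u-1}}m\sum_{j:\,E_u^j=e}W_u^jh(X_u^j),\\
\hat\gamma_u(h)=\sum_{e=1}^mG_{u,e}(h),\qquad \hat L_u=\hat\gamma_u(1).
\end{gather*}
Then $\hat L$ and $\hat\phi(f)=\hat\gamma(f)/\hat L$ are the usual estimates of the likelihood and of $\Phi$. For $1\le j\le m$, also define
\begin{equation}\label{eq:Gamma}
\Gamma_j(h)=\left(\frac{m^j}{(m)_j}\right)^{t}\sum_{e_1,\dots,e_j\text{ distinct}}G_{e_1}(h)\,G_{e_2}(1)\cdots G_{e_j}(1).
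\end{equation}
In particular $\Gamma_1=\hat\gamma$. The sum is $(j-1)!$ times the coefficient of $z_1z_2^{j-1}$ in $\prod_e\{1+z_1G_e(h)+z_2G_e(1)\}$, so it takes $O(jm)$ operations.

\subsection{Averaging Particle Filters}

The swarm draws $\theta^1,\dots,\theta^n$ independently from $\rho$ and runs an independent filter at each. A superscript $i$ on an estimate refers to filter $i$. The plain average is $\bar I=n^{-1}\sum_iw(\theta^i)\hat\phi^i(f)$. We replace it in three steps. The constant $K$ is the one in Section~\ref{sec:assump}, and every division of the filters into groups is fixed in advance.

\paragraph{Local interpolants}
Let $D$ be the dimension of the space of polynomials in $d$ variables of total degree at most $s_0$. Choose $D$ points of $(0,1)^d$ at which interpolation from this space is uniquely solvable. By continuity, they lie in disjoint closed cubes $S_1,\dots,S_D\subset(0,1)^d$ of positive volume with the following property. For any choice of one point in each, interpolation is uniquely solvable, and the absolute values of the Lagrange polynomials sum to at most a constant $\Lambda\ge1$ on $[0,1]^d$.

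Take $N$ filters, each with a number $Y^i$ called its mark. The dyadic cubes of level $\ell$ partition $[0,1]^d$ into cubes of side $2^{-\ell}$. Call one \emph{occupied} if each of its rescaled copies of $S_1,\dots,S_D$ contains one of the $N$ parameters. Given $\theta$, take the smallest occupied cube that contains $\theta$ and has level at most $\ell_N=\lfloor d^{-1}\log_2N\rfloor$. In each of its $D$ subcubes select the parameter of lowest index, and interpolate the selected marks. The \emph{local interpolant} at $\theta$ is the value of this polynomial. It is zero if no such cube exists or if $N=0$.

\paragraph{Block estimates}
From a block of $N\ge1$ filters take disjoint groups of sizes
\[
N_l=\left\lfloor\frac{N}{2(l+1)^2}\right\rfloor,\qquad 0\le l\le J=\lceil\log^2N\rceil .
\]
Let $\tilde\gamma$ be the local interpolant of the marks $\hat\gamma^i(f)$ in group $0$. For $l\ge1$, let $\tilde L_l$ be that of the marks $\hat L^i$ in group $l$. With $\lambda=(2K^{2t+1}\Lambda^2)^{-1}$, the functions
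\begin{equation}\label{eq:AB}
B=\lambda\sum_{j=0}^J\prod_{l=1}^j(1-\lambda\tilde L_l),\qquad A=\tilde\gamma B
\end{equation}
estimate $1/L$ and $\Phi$.

\paragraph{Pooling}
Put
\[
r_0=\lfloor d/(2s)\rfloor+1,\qquad r=\min(m,r_0),
\]
and let $P_j$ be the $j$th elementary symmetric polynomial in $r$ variables. Algorithm~\ref{alg:pool} has one tuning parameter, an integer $k\ge1$ with $n\ge2(r_0+1)k$.

\begin{algorithm}
\caption{Pooling the output of the particle swarm filter}\label{alg:pool}
\begin{algorithmic}[1]
\State Split the filters into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
\For{each half $H$}
\State From the other half take $(r+1)k$ disjoint blocks of size $N=\lfloor n/(2(r+1)k)\rfloor$.
\State Let $a$ be the average of $A$ over $k$ blocks. Let each of $b_1,\dots,b_r$ be the average of $B$ over its own $k$ further blocks.
\State For $i\in H$, set
\[
U^i=\sum_{j=1}^r(-1)^{j-1}P_j\big(b_1(\theta^i),\dots,b_r(\theta^i)\big)\big\{\Gamma^i_j(f)-a(\theta^i)\Gamma^i_j(1)\big\}.
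\]
\State Set $\hat I_H=\pi(a)+|H|^{-1}\sum_{i\in H}w(\theta^i)U^i$.
\EndFor
\State Return $\hat I=\sum_H(|H|/n)\hat I_H$ and $\hat\V=(m/n)\sum_{i=1}^n\{w(\theta^i)U^i\}^2$.
\end{algorithmic}
\end{algorithm}

The filters still do not interact. Each reports $2r$ numbers, and the work per observation does not grow with $t$. Since $a$ is piecewise polynomial, $\pi(a)$ is determined by the moments of $\pi$ on dyadic cubes. We treat these as known. They do not depend on new observations, and they are explicit for a uniform prior.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions and Definitions}\label{sec:assump}

Fix $d\in\mathbb N$, $s>0$ and $K\ge2$. The positive constants $C$ and $c$ depend only on $(d,s,t,K)$ and may change from line to line.

\begin{assumption}\label{a1}
$\Theta=[0,1]^d$, the proposal $\rho$ has a Lebesgue density with values in $[1/K,K]$, and $\pi\ll\rho$ with $w=d\pi/d\rho\le K$.
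\end{assumption}

\begin{assumption}\label{a2}
For all $\theta$ and $u\le t$, the function $g_\theta(\cdot,y_u)$ is bounded, the weight function exists and satisfies $0<W_{\theta,u}\le K$, and $L(\theta)\ge1/K$.
\end{assumption}

\begin{assumption}\label{a3}
$\phi_\theta(f^2)\le K$ for all $\theta$.
\end{assumption}

\begin{assumption}\label{a4}
The functions $\theta\mapsto L(\theta)$ and $\theta\mapsto\gamma_\theta(f)$ have $C^s$ norm at most $K$.
\end{assumption}

Unlike \citet{brown}, we take the parameter space to be a box and the bounds to be uniform in $\theta$. Assumption~\ref{a4} takes the place of his stochastic equicontinuity assumption. It concerns two deterministic functions, and asks for no continuity of the particle system or the proposals. The test function may be unbounded.

Under Assumptions~\ref{a2} and \ref{a3}, the classical central limit theorem for SISR \citep[Chapter~9]{cappe} states that for each $\theta$ there is a finite $\V_\theta$ with
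\begin{equation}\label{eq:single}
\sqrt m\,\{\hat\phi(f)-\Phi(\theta)\}\overset{\text{D}}{\to}\mathcal N(0,\V_\theta)\qquad(m\to\infty).
\end{equation}
This defines $\V_\theta$. We write $\E_\theta$ for expectation over one filter run at $\theta$. Substituting the true values $a=\Phi$ and $b_l=1/L$ in the definition of $U^i$ gives
\[
U_*=\sum_{j=1}^r(-1)^{j-1}\binom rj L^{-j}\,\Gamma_j(\bar f).
\]

For a random function $Z$ on $\Theta$, define the seminorms
\[
\|Z\|_\Theta=\sup_\theta\|Z(\theta)\|_2,\qquad
\kappa(Z)=\sup_{\int h^2d\theta\le1}\Var\Big(\int hZ\,d\theta\Big)^{1/2},
\]
where $h$ is deterministic. If $Z_1,\dots,Z_j$ are independent, then
\begin{equation}\label{eq:product}
\Big\|\prod_lZ_l\Big\|_\Theta\le\prod_l\|Z_l\|_\Theta,\qquad
\kappa\Big(\prod_lZ_l\Big)\le\sum_l\kappa(Z_l)\prod_{l'\ne l}\|Z_{l'}\|_\Theta .
\end{equation}
The first inequality is immediate. For the second, write
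\[
Z_1Z_2-\E Z_1\E Z_2=(Z_1-\E Z_1)Z_2+(\E Z_1)(Z_2-\E Z_2).
\]
Apply the definition of $\kappa(Z_1)$ to $hZ_2$, conditionally on $Z_2$, and that of $\kappa(Z_2)$ to $h\,\E Z_1$. Then use induction on $j$.

\subsection{Moment Results for SISR}

The first lemma collects moment bounds. The second shows that one filter with $m$ particles gives unbiased estimates of monomials of degree up to $m$. The third shows that combining these estimates in $U_*$ does not change the asymptotic variance.

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{a2}, for every $\theta$ and $h\in L^2(\phi_\theta)$,
\[
\E_\theta\hat\gamma(h)=\gamma_\theta(h),\qquad m\Var_\theta\hat\gamma(h)\le tK^t\gamma_\theta(h^2),
\]
and the variables $m\{\hat\gamma(h)-\gamma_\theta(h)\}^2$, $m\ge1$, are uniformly integrable. Moreover, $G_{\max}=\max_eG_e(1)$ satisfies $\E_\theta G_{\max}^4\le Cm^{-3}$.
\end{lemma}

\begin{lemma}\label{lem:unbiased}
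Under Assumption~\ref{a2}, $\E_\theta\Gamma_j(h)=\gamma_\theta(h)L(\theta)^{j-1}$ for $1\le j\le m$ and $h\in L^1(\phi_\theta)$.
\end{lemma}

\begin{lemma}\label{lem:oracle}
Under Assumptions~\ref{a2} and \ref{a3}, for all $\theta$, $m$ and $j\le r$,
\[
0\le\Gamma_j(1)\le C,\qquad m\E_\theta\Gamma_j(\bar f)^2\le C,\qquad \E_\theta U_*=0 .
\]
The quantity $\V_\theta^{(m)}=m\E_\theta U_*^2$ is at most $C$ and tends to $\V_\theta$ as $m\to\infty$. For each $\theta$, the variables $mU_*^2$, $m\ge1$, are uniformly integrable.
\end{lemma}

\subsection{Consistency for the Pooled Particle Swarm Filter}

Call a random function $Z$ \emph{$N$-accurate for $v$} if
\begin{equation}\label{eq:accurate}
\sup_\theta|\E Z-v|\le CN^{-\alpha},\quad
\|Z-v\|_\Theta\le C(m^{-1/2}+N^{-\alpha}),\quad
\kappa(Z)\le CN^{-1/2}.
\end{equation}
For fixed $m$, such a function need not be consistent at any point. Its bias is small, and its noise averages out under integration.

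\begin{lemma}\label{lem:interp}
Under Assumptions~\ref{a1}--\ref{a4}, for $h=1$ and $h=f$, the local interpolant of the marks $\hat\gamma^i(h)$ from $N\ge1$ filters is $N$-accurate for $\theta\mapsto\gamma_\theta(h)$.
\end{lemma}

\begin{lemma}\label{lem:block}
Under Assumptions~\ref{a1}--\ref{a4}, the functions $A$ and $B$ in \eqref{eq:AB} are $N$-accurate for $\Phi$ and $1/L$, respectively.
\end{lemma}

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{a1}--\ref{a4}, for all $m,k\ge1$ and $n\ge2(r_0+1)k$,
\begin{equation}\label{eq:expansion}
\Big\|\hat I-I-\frac1n\sum_{i=1}^nw(\theta^i)U_*^i\Big\|_2
\le C\left\{\frac1{\sqrt{knm}}+\frac{(k/n)^\alpha}{\sqrt n}+(k/n)^{(r+1)\alpha}\right\}.
\end{equation}
In particular, with $k=1$,
\begin{equation}\label{eq:rate}
\|\hat I-I\|_2\le C\big\{(nm)^{-1/2}+n^{-1/2-\alpha}+n^{-(m+1)\alpha}\big\}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
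Fix a half $H$. Write $b=(b_1,\dots,b_r)$ and $\delta=(km)^{-1/2}+N^{-\alpha}$, and note that $\delta\le2$ and $N\ge cn/k$. The functions $a,b_1,\dots,b_r$ are independent of each other and of the filters in $H$. Each is an average of $k$ independent block estimates. By Lemma~\ref{lem:block}, each error $Z$ among $a-\Phi$ and $b_l-1/L$ therefore satisfies
\begin{equation}\label{eq:pilots}
\sup_\theta|\E Z|\le CN^{-\alpha},\qquad\|Z\|_\Theta\le C\delta,\qquad\kappa(Z)\le Cn^{-1/2}.
\end{equation}

Define the random function
\[
R=(\Phi-a)\prod_{l=1}^r(1-b_lL).
\]
By Lemma~\ref{lem:unbiased}, with every function evaluated at $\theta^i$,
\[
\E[U^i\mid\theta^i,a,b]=(\Phi-a)\sum_{j=1}^r(-1)^{j-1}P_j(b)L^j=\Phi-a-R .
\]
Consequently
\begin{equation}\label{eq:decomp}
\hat I_H-I=\frac1{|H|}\sum_{i\in H}w(\theta^i)U_*^i+\frac1{|H|}\sum_{i\in H}\eta^i-\pi(R),
\end{equation}
where the variables $\eta^i=w(\theta^i)(U^i-U_*^i)-\pi(\Phi-a-R)$ are independent and centred given $(a,b)$.

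For the middle term, use
\[
U^i-U_*^i=\sum_{j=1}^r(-1)^{j-1}\Big[\Big\{P_j(b)-\binom rjL^{-j}\Big\}\Gamma^i_j(\bar f)+P_j(b)(\Phi-a)\Gamma^i_j(1)\Big].
\]
Telescoping each monomial of $P_j$, and using \eqref{eq:product} and \eqref{eq:pilots}, shows that the coefficients of $\Gamma_j^i(\bar f)$ and $\Gamma^i_j(1)$ have $\|\cdot\|_\Theta$ at most $C\delta$. Given $\theta^i$, they are independent of filter $i$. Lemma~\ref{lem:oracle} then gives
\begin{equation}\label{eq:Udiff}
\|U^i-U_*^i\|_2\le C\delta .
\end{equation}
So the middle term of \eqref{eq:decomp} has norm at most $C\delta n^{-1/2}$.

The function $R$ is a product of $r+1$ independent factors, each of which satisfies \eqref{eq:pilots}. Hence $|\E\pi(R)|\le CN^{-(r+1)\alpha}$. The Lebesgue density of $\pi$ is at most $K^2$, so \eqref{eq:product} gives
\[
\{\Var\pi(R)\}^{1/2}\le K^2\kappa(R)\le Cn^{-1/2}\delta^r\le Cn^{-1/2}\delta .
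\]
Averaging \eqref{eq:decomp} over the two halves proves \eqref{eq:expansion}.

By Lemma~\ref{lem:oracle}, the average subtracted in \eqref{eq:expansion} has norm at most $C(nm)^{-1/2}$. Either $r=m$, or $r=r_0$ and $(r+1)\alpha>1/2+\alpha$. This proves \eqref{eq:rate}.
\end{proof}

\subsection{A Central Limit Theorem for the Pooled Particle Swarm Filter}

We first show why the averaging step has to change.

\begin{proposition}\label{prop:plain}
Suppose that Assumptions~\ref{a1} and \ref{a2} hold, $f$ is bounded, and $\Var_\rho(w\Phi)>0$. Then $\sqrt{nm}\,|\bar I-I|\to\infty$ in probability whenever $n,m\to\infty$.
\end{proposition}

\begin{proof}
The summands of $\bar I$ are independent, identically distributed and uniformly bounded. By \eqref{eq:single} and dominated convergence, their variance tends to $\Var_\rho(w\Phi)$. By Lindeberg's theorem, the distribution function of $\sqrt n(\bar I-\E\bar I)$ converges to that of a nondegenerate normal law, and hence converges uniformly. The event $\sqrt{nm}|\bar I-I|\le x$ confines this variable to a deterministic interval of length $2x/\sqrt m$, so its probability tends to zero.
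\end{proof}

For example, take a model that does not depend on $\theta$, with $f=1$ and $\pi\ne\rho$. Stochastic equicontinuity is then trivial, and $\bar I=n^{-1}\sum_iw(\theta^i)$ does not involve $m$. Thus \eqref{eq:claim} fails under the assumptions of \citet{brown}. The pooled estimator does have the normalization in \eqref{eq:claim}.

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{a1}--\ref{a4}, let $n\to\infty$ with
\[
m>\frac d{2s}-1,\qquad \frac m{n^{2s/d}}\to0,
\]
and take $k=\max\{1,\lfloor\log(n^{2s/d}/m)\rfloor\}$. If $m\to\infty$, however slowly, then
\[
\sqrt{nm}\,(\hat I-I)\overset{\text{D}}{\to}\mathcal N\big(0,\pi(w\V)\big).
\]
If $m$ is fixed, the same holds with variance $\pi(w\V^{(m)})$. In both cases $\hat\V$ converges in probability to the limiting variance.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Put $x=n^{2\alpha}/m$, so that $x\to\infty$. Then $k\to\infty$, $k=O(\log n)$, and for large $n$
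\[
m(k/n)^{2\alpha}\le(\log x)^{2\alpha}/x\to0 .
\]
Thus the first two terms on the right of \eqref{eq:expansion} are $o((nm)^{-1/2})$, and $m\delta^2\to0$. Since $r_0\alpha>1/2$, we also have $\sqrt n\,(k/n)^{r_0\alpha}\to0$.

The hypothesis $m>d/(2s)-1$ means that $m\ge r_0-1$. If $m=r_0-1$, the third term of \eqref{eq:expansion} times $\sqrt{nm}$ is $\sqrt{r_0-1}\,\sqrt n\,(k/n)^{r_0\alpha}$. If $m\ge r_0$, it is $\sqrt m\,(k/n)^\alpha\cdot\sqrt n\,(k/n)^{r_0\alpha}$. Both tend to zero. Hence, with $\xi^i=\sqrt m\,w(\theta^i)U_*^i$,
\[
\Big\|\sqrt{nm}\,(\hat I-I)-n^{-1/2}\sum_{i=1}^n\xi^i\Big\|_2\to0 .
\]

The $\xi^i$ are independent, identically distributed and centred, with variance $\pi(w\V^{(m)})$. By Lemma~\ref{lem:oracle} and dominated convergence, this variance tends to $\pi(w\V)$ if $m\to\infty$. For the same reasons,
\[
\sup_m\E\big[\xi^2\,1(|\xi|>z)\big]\le\int\sup_m\E_\theta\big[\xi^2\,1(|\xi|>z)\big]\rho(d\theta)\to0\qquad(z\to\infty).
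\]
This uniform integrability implies Lindeberg's condition, and the limit law follows.

It also gives $n^{-1}\sum_i(\xi^i)^2-\pi(w\V^{(m)})\to0$ in probability. Finally, by the Euclidean triangle inequality and \eqref{eq:Udiff},
\[
\Big\|\hat\V^{1/2}-\Big\{n^{-1}\sum_i(\xi^i)^2\Big\}^{1/2}\Big\|_2\le C\sqrt m\,\delta\to0 .\qedhere
\]
\end{proof}

\subsection{Lower Bounds for the Particle Swarm Filter}

A \emph{pooling rule} is any measurable function $\tilde I$ of the swarm's complete output: parameters, particles, weights and ancestor indices. It may also use $\pi$, $\rho$, $f$, $y_{1:t}$ and $(d,s,t,K)$, but it makes no further calls to the model. Let
\[
\mathcal R(n,m)=\inf_{\tilde I}\,\sup\|\tilde I-I\|_2 ,
\]
where the supremum is over all problems satisfying Assumptions~\ref{a1}--\ref{a4} with the given $(d,s,t,K)$.

\begin{theorem}\label{thm:lower}
For all $n,m\ge1$,
\begin{equation}\label{eq:lower1}
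\mathcal R(n,m)\ge c\big\{(nm)^{-1/2}+n^{-1/2-s/d}\big\},
\end{equation}
and this is the exact order of $\mathcal R(n,m)$ when $m\ge d/(2s)-1$. If $m<d/(2s)-1$, then
\begin{equation}\label{eq:lower2}
\mathcal R(n,m)\ge c\,n^{-\frac{2s(m+1)}{d+2s(m+1)}},
\end{equation}
which decays more slowly than $n^{-1/2}$. Therefore, along any sequence with $n\to\infty$, we have $\mathcal R(n,m)=O((nm)^{-1/2})$ if and only if $m\ge d/(2s)-1$ eventually and $m=O(n^{2s/d})$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The matching upper bound is \eqref{eq:rate}, with $\tilde I=0$ used for $n<2(r_0+1)$. The last assertion follows from the others. It remains to prove \eqref{eq:lower1} and \eqref{eq:lower2}.

\emph{A two-state family.} Let $\pi=\rho$ be uniform. Take state space $\{0,1\}$, $\mu_\theta=\operatorname{Bernoulli}(p(\theta))$, $F_\theta(x,\cdot)=\delta_x$ and $f(x)=x$. Observations lie in $\{0,1,2\}$, and each point has reference mass $1/4$. Set
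\[
g(x,0)=1+x,\qquad g(x,1)=1,\qquad g(x,2)=2-x,
\]
with $y_1=0$ and $y_u=1$ for $u\ge2$. Use $\mu_\theta$ and $F_\theta$ as proposals. Then $L=1+p$ and $\gamma(f)=2p$, and the assumptions hold whenever $\|p-1/2\|_{C^s}\le1/4$. The target is
\[
I=\int\psi(p(\theta))\,d\theta,\qquad\psi(p)=\frac{2p}{1+p}.
\]
On $[0,1]$ we have $1/2\le\psi'\le2$, and no derivative of $\psi$ vanishes. The output is generated from the $\theta^i$ and the $nm$ initial particles by a mechanism that does not involve $p$. So only these variables carry information about $p$.

\emph{Reduction to testing.} Take two priors on $p$. Suppose that their means $I_0,I_1$ of $I$ differ by $\tau$, that $I$ has standard deviation at most $\tau/8$ under each, and that the two marginal laws of the output have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For any rule there is then an $\iota\in\{0,1\}$ such that $|\tilde I-I_\iota|\ge\tau/2$ with probability at least $1/4$ under prior $\iota$. Under that prior $\|\tilde I-I\|_2\ge\tau/4-\tau/8$. Thus
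\begin{equation}\label{eq:testing}
\mathcal R(n,m)\ge\tau/8 .
\end{equation}

\emph{The first term of \eqref{eq:lower1}.} Use the constants $p=1/2$ and $p=1/2+(nm)^{-1/2}/4$. The divergence is at most $1/4$, and $\tau\ge(nm)^{-1/2}/8$.

\emph{The second term of \eqref{eq:lower1}.} Let $\zeta$ be a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Divide $\Theta$ into $M$ equal cubes $\Delta$, where $M$ is a $d$th power, and let $\zeta_\Delta$ be $\zeta$ rescaled to $\Delta$. Put
\begin{equation}\label{eq:bumps}
p=\frac12+\epsilon\sum_\Delta\omega_\Delta\zeta_\Delta,\qquad\epsilon=c_0M^{-\alpha},\qquad|\omega_\Delta|\le1 .
\end{equation}
For a small enough $c_0=c_0(d,s)\le1/4$, all these functions satisfy $\|p-1/2\|_{C^s}\le1/4$.

Take $M=\lceil(2n)^{1/d}\rceil^d$, and let the $\omega_\Delta$ be independent uniform signs. At least $M/2$ cubes contain no $\theta^i$. Given the output and the signs of the other cubes, the signs of these cubes remain independent and uniform. Each contributes at least $c\epsilon^2/M^2$ to the conditional variance of $I$. Hence $\mathcal R(n,m)^2\ge c\epsilon^2/M\ge cn^{-1-2\alpha}$.

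\emph{Proof of \eqref{eq:lower2}.} Now $2\alpha(m+1)<1$. In particular $m$ is bounded in terms of $d$ and $s$, so constants may depend on it. For $\iota\in\{0,1\}$, let $\nu_\iota$ be the probability measure with mass $2^{-m}\binom{m+1}j$ at $j/(m+1)$, for each $0\le j\le m+1$ with $j\equiv\iota\pmod2$. The mean value theorem for finite differences gives, for smooth $v$,
\begin{equation}\label{eq:difference}
(\nu_0-\nu_1)(v)=(-1)^{m+1}2^{-m}(m+1)^{-m-1}v^{(m+1)}(z)
\end{equation}
for some $z\in[0,1]$. In particular, $\nu_0$ and $\nu_1$ have the same first $m$ moments.

Let prior $\iota$ draw the $\omega_\Delta$ in \eqref{eq:bumps} independently from $\nu_\iota$. Take $M$ to be the least $d$th power with $M\ge C_1n^{2/(1+2\alpha(m+1))}$, where $C_1\ge1$ is chosen below. Then $M\ge n$.

Apply \eqref{eq:difference} to $v(\omega)=\psi(1/2+\epsilon\omega\zeta(\theta))$ and integrate over $\theta$. Since $\psi^{(m+1)}$ has constant sign, $\tau\ge c\epsilon^{m+1}$. Under either prior, $I$ has standard deviation at most $2\epsilon M^{-1/2}$. Its ratio to $\tau$ is at most $CM^{m\alpha-1/2}$, which is below $1/8$ for large $n$.

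Condition on the $\theta^i$, whose law is the same under both priors. The initial particles belonging to different cubes are then independent. A cube containing $n_\Delta$ parameters carries $mn_\Delta$ particles, and each configuration of them has probability of the form
\[
2^{-mn_\Delta}\int\prod_{l=1}^{mn_\Delta}(1\pm2\epsilon z_l\omega)\,\nu_\iota(d\omega),\qquad z_l\in[0,1].
\]
This is at least $4^{-mn_\Delta}$. After expanding the product, the terms of degree at most $m$ in $\omega$ agree for $\iota=0$ and $\iota=1$. So the two probabilities are equal if $n_\Delta\le1$, and they always differ by at most $(2\epsilon)^{m+1}$. The $\chi^2$ divergence for this cube, which bounds its Kullback--Leibler divergence, is therefore at most
\[
8^{mn_\Delta}(2\epsilon)^{2m+2}\,1(n_\Delta\ge2).
\]
Summing over pairs of parameters and using $M\ge n$,
\[
\E\big[8^{mn_\Delta}1(n_\Delta\ge2)\big]\le\binom n2\frac{8^{2m}}{M^2}\Big(1+\frac{8^m}M\Big)^n\le\frac{Cn^2}{M^2}.
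\]
The total divergence is thus at most $Cn^2M^{-1-2\alpha(m+1)}\le C/C_1$, with $C$ independent of $C_1$. Choose $C_1$ to make this at most $1/2$. Then \eqref{eq:testing} gives $\mathcal R(n,m)\ge cM^{-\alpha(m+1)}$, which is \eqref{eq:lower2} for large $n$. The remaining values of $n$ follow from \eqref{eq:lower1} after decreasing $c$.
\end{proof}

The variance in Theorem~\ref{thm:clt} also cannot be lowered in general. In the two-state family with $t=1$ and constant $p$, it equals $\psi'(p)^2p(1-p)$, the Cram\'er--Rao bound for estimating $\psi(p)$ from Bernoulli variables.

The lower edge of \eqref{eq:window} is caused by the ratio inside the integral that defines $I$. The exact posterior predictive expectation $\pi(\gamma(f))/\pi(L)$ is instead a ratio of two linear functionals. For $h\in\{1,f\}$, let $\tilde v$ be the local interpolant of the marks $\hat\gamma^i(h)$ outside a half $H$. Then
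\[
\pi(\tilde v)+|H|^{-1}\sum_{i\in H}w(\theta^i)\{\hat\gamma^i(h)-\tilde v(\theta^i)\}
\]
is unbiased for $\pi(\gamma(h))$. By Lemmas~\ref{lem:moments} and \ref{lem:interp}, its standard deviation is at most $C\{(nm)^{-1/2}+n^{-1/2-\alpha}\}$ for every $m\ge1$, as in the linear problem of \citet{blanchet}.

\section{A Stochastic Volatility Example}\label{sec:sv}

The experiments of \citet{brown} use the model
\[
x_1=\sigma(1-\varphi^2)^{-1/2}\varepsilon_1,\qquad x_u=\varphi x_{u-1}+\sigma\varepsilon_u,\qquad y_u=\beta e^{x_u/2}\varepsilon_u',
\]
with independent standard normal noises, and the unbounded test function $f=\beta^2\exp(\varphi x_t+\sigma^2/2)$. Let $\pi=\rho$ be uniform for $(\varphi,\beta,\sigma)$ on $[0.5,0.99]\times[\beta_0,1]\times[0.5,2]$, rescaled to the unit cube. This is his prior, except that we take $0<\beta_0<1$ to exclude the degenerate value $\beta=0$. Use $\mu_\theta$ and $F_\theta$ as proposals, and suppose that every $y_u$ is nonzero.

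The weight function is
\[
g_\theta(x,y)=|y|^{-1}g_0\big(x+2\log(\beta/|y|)\big),
\]
where $g_0(z)$ is a constant multiple of $\exp(-z/2-e^{-z}/2)$. The function $g_0$ is positive, and it and all its derivatives are bounded. Each $x_u$ is linear in $\varepsilon=\varepsilon_{1:t}$, with coefficients that are smooth in $\theta$. So every $\theta$-derivative of $f^j\prod_ug_\theta(x_u,y_u)$, for $j=0,1,2$, is bounded by $C'e^{C'|\varepsilon|}$ for some $C'$, uniformly in $\theta$. Differentiating under the Gaussian integral shows that $L$, $\gamma(f)$ and $\gamma(f^2)$ are smooth. As $L>0$ on a compact set, Assumptions~\ref{a1}--\ref{a4} hold for every $s$, with a suitable $K$.

Theorem~\ref{thm:clt} therefore applies without truncating $f$. With $s=2$ we have $r=1$, and it covers every fixed $N_X\ge1$ and every $N_X\to\infty$ with $N_X=o(N_\theta^{4/3})$. This includes the allocation $N_X=N_\theta$ used in those experiments. Larger $s$ covers any polynomial growth of $N_X$.

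\section{Conclusion}

The output of the particle swarm filter supports the rate $(N_XN_\theta)^{-1/2}$ exactly in the range \eqref{eq:window}. Strictly inside that range, pooling gives a central limit theorem with no asymptotic bias and no variance from parameter sampling.

The results are for a fixed time $t$, and the estimator uses the constants $s$ and $K$. At the two edges of \eqref{eq:window} we prove the rate but not a limit law. For $N_X<d/(2s)-1$, the bounds \eqref{eq:rate} and \eqref{eq:lower2} do not match, and we have not determined the exact slower rate.

\appendix
\section{Appendix}

\subsection{Individual Particle Filters}

Fix $\theta$, and note that $\hat L_u\le K^u$. Let $\mathcal F_u$ be generated by the filter up to and including the mutation at time $u$. For $u\ge2$, the triples $(E_u^j,X_u^j,W_u^j)$ are independent and identically distributed given $\mathcal F_{u-1}$. Since $\hat L_{u-1}/\sum_jW_{u-1}^j=\hat L_{u-2}/m$, summing over the parent gives, for $h\ge0$,
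\begin{equation}\label{eq:onestep}
\E\big[\hat L_{u-1}W_u^jh(X_u^j)1(E_u^j=e)\mid\mathcal F_{u-1}\big]=G_{u-1,e}(T_uh).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $h_u=T_{u+1}\cdots T_th$, with $h_t=h$. Sum \eqref{eq:onestep} over $e$, treating positive and negative parts separately. This shows that $\gamma(h),\hat\gamma_1(h_1),\dots,\hat\gamma_t(h_t)$ is a martingale. Its $u$th increment is an average of $m$ conditionally independent centred variables, and has second moment at most
\[
m^{-1}\E\big[\{\hat L_{u-1}W_u^1h_u(X_u^1)\}^2\big]\le m^{-1}K^u\gamma_u(h_u^2).
\]
As $T_u1\le K$, the Cauchy--Schwarz inequality gives $\gamma_u(h_u^2)\le K^{t-u}\gamma(h^2)$. Summing over $u$ proves the variance bound.

If $h$ is bounded, the averaged variables are bounded, so each increment has fourth moment $O(m^{-2})$. This gives uniform integrability for bounded $h$. A general $h$ is a bounded function plus a remainder $h'$ with $\gamma(h'^2)$ arbitrarily small. The variance bound for $h'$ is uniform in $m$, so uniform integrability extends to $h$.

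Finally, $G_{1,e}(1)\le K/m$. For $u\ge2$ we have $G_{u,e}(1)\le K\hat L_{u-1}S/m$, where $S$ is conditionally binomial with $m$ trials and success probability $G_{u-1,e}(1)/\hat L_{u-1}$. Any binomial variable satisfies $\E S^4\le15\{1+(\E S)^4\}$. Therefore
\[
\E G_{u,e}(1)^4\le C\{m^{-4}+\E G_{u-1,e}(1)^4\}.
\]
By induction $\E G_e(1)^4\le Cm^{-4}$. Summing over $e$ bounds $\E G_{\max}^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
For nonnegative $v_1,\dots,v_j$, put
\[
\Sigma_u(v_1,\dots,v_j)=\sum_{e_1,\dots,e_j\text{ distinct}}\ \prod_{l=1}^jG_{u,e_l}(v_l).
\]
Expand each product as a sum over $j$ particle indices. A particle has only one label, so only the $(m)_j$ tuples of distinct particles contribute. Distinct particles are conditionally independent, so \eqref{eq:onestep} gives
\[
\E[\Sigma_u(v_1,\dots,v_j)\mid\mathcal F_{u-1}]=\frac{(m)_j}{m^j}\,\Sigma_{u-1}(T_uv_1,\dots,T_uv_j).
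\]
At time $1$, independence gives $\E\Sigma_1(v_1,\dots,v_j)=(m)_jm^{-j}\prod_lT_1(v_l)$. Hence $\E\Sigma_t(v_1,\dots,v_j)=\{(m)_jm^{-j}\}^t\prod_l\gamma(v_l)$. Take $v_2=\dots=v_j=1$, and let $v_1$ be the positive and then the negative part of $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
For $j\le r$, the prefactor in \eqref{eq:Gamma} lies between $1$ and $1+C/m$. Thus $0\le\Gamma_j(1)\le C\hat L^j\le C$. Lemma~\ref{lem:unbiased} and $\gamma(\bar f)=0$ give $\E_\theta U_*=0$.

Without the distinctness restriction, the sum in \eqref{eq:Gamma} with $h=\bar f$ equals $\hat\gamma(\bar f)\hat L^{j-1}$. For $l<l'$, the tuples with $e_l=e_{l'}$ contribute at most $\hat\gamma(|\bar f|)\hat L^{j-2}G_{\max}$ in absolute value, because $G_{e_{l'}}(1)\le G_{\max}$. Also $\gamma(\bar f^2)\le K^{t+1}$. It follows that
\begin{multline*}
|\Gamma_j(\bar f)-L^{j-1}\hat\gamma(\bar f)|
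\le C\big(m^{-1}+|\hat L-L|\big)|\hat\gamma(\bar f)|\\
+CG_{\max}\big|\hat\gamma(|\bar f|)-\gamma(|\bar f|)\big|+CG_{\max}.
\end{multline*}
Multiply by $\sqrt m$ and apply Lemma~\ref{lem:moments}. The right side then has $L^2$ norm at most $C$, which proves the two uniform second-moment bounds.

The right side, multiplied by $\sqrt m$, also tends to zero in $L^2$. Its last term has norm at most $Cm^{-1/4}$. Each of its first two terms is a bounded variable tending to zero in probability, times a variable whose square is uniformly integrable. Since $\sum_{j=1}^r(-1)^{j-1}\binom rj=1$, we obtain
\begin{equation}\label{eq:linear}
m\,\E_\theta\{U_*-\hat\gamma(\bar f)/L\}^2\to0 .
\end{equation}

Now $\sqrt m\,\hat\gamma(\bar f)/L=(\hat L/L)\sqrt m\{\hat\phi(f)-\Phi\}$ converges in law to $\mathcal N(0,\V_\theta)$, by \eqref{eq:single} and Slutsky's theorem. Its square is uniformly integrable, so its second moment tends to $\V_\theta$. By \eqref{eq:linear}, both properties pass to $\sqrt m\,U_*$.
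\end{proof}

\subsection{Local Interpolants and Block Estimates}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $v(\theta)=\gamma_\theta(h)$, and let $\tilde v$ be the interpolant. Given the parameters, the marks have means $v(\theta^i)$ and variances at most $C/m$, by Lemma~\ref{lem:moments}. Let $\ell(\theta)$ be the level of the cube used at $\theta$, with $\ell(\theta)=-1$ if there is none.

A cube of level $\ell$ is unoccupied with probability at most $D\exp(-cN2^{-\ell d})$. If $\ell(\theta)=\ell<\ell_N$, then the cube of level $\ell+1$ containing $\theta$ is unoccupied. Since $N\ge2^{\ell_Nd}$,
\begin{equation}\label{eq:level}
\mathbb P\{\ell(\theta)=\ell_N-j\}\le C\exp(-c2^{jd}),\qquad0\le j\le\ell_N+1 .
\end{equation}
On a cube of level $\ell$, the function $v$ is within $C2^{-\ell s}$ of a Taylor polynomial of degree $s_0$, and interpolation reproduces that polynomial. So, given the parameters and on the event in \eqref{eq:level}, $\tilde v(\theta)$ has bias at most $C2^{js}N^{-\alpha}$ and variance at most $C\Lambda^2/m$. This remains true when $\ell(\theta)=-1$, because $|v|\le K$. Summing over $j$ proves the first two bounds in \eqref{eq:accurate}.

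For the third, fix a deterministic $z$ with $\int z^2d\theta\le1$. Write $\int z(\tilde v-v)\,d\theta=\sum_{\ell=-1}^{\ell_N}\Xi_\ell$, where
\[
\Xi_\ell=\int z(\tilde v-v)\,1(\ell(\theta)=\ell)\,d\theta .
\]
By \eqref{eq:level}, $\E\Xi_{-1}^2\le Ce^{-cN}$. For $\ell=\ell_N-j\ge0$, split the integral over the cubes of level $\ell$, as $\Xi_\ell=\sum_\Delta\xi_\Delta$. Each $\xi_\Delta$ depends only on the filters whose parameters lie in $\Delta$. Let $N_\Delta$ be their number.

We use the Efron--Stein inequality: a square-integrable function $\Xi$ of independent variables satisfies $\Var\Xi\le\frac12\sum_i\E(\Xi-\Xi^{(i)})^2$, where $\Xi^{(i)}$ has the $i$th variable replaced by an independent copy. Replacing the pair $(\theta^i,Y^i)$ affects only the cubes containing the old and the new parameter. Bound the squared change by four times the sum of the squared old and new values of $\xi_\Delta$ in these two cubes. Exchangeability of the old and new pairs then gives
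\[
\Var\Xi_\ell\le4\sum_\Delta\E\big[\xi_\Delta^2\{N_\Delta+N\rho(\Delta)\}\big].
\]
By the Cauchy--Schwarz inequality and the conditional bounds above,
\[
\E[\xi_\Delta^2\mid\theta^1,\dots,\theta^N]\le C|\Delta|\int_\Delta z^2\,1(\ell(\theta)=\ell)\,d\theta,
\]
where $|\Delta|$ is the volume. Since $N|\Delta|\ge1$, we have $\|N_\Delta+N\rho(\Delta)\|_2\le CN|\Delta|$. Another use of Cauchy--Schwarz, with \eqref{eq:level} and $|\Delta|\le C2^{jd}/N$, yields
\[
\Var\Xi_\ell\le CN^{-1}2^{2jd}\exp(-c2^{jd}).
\]
The square roots of these bounds sum to at most $CN^{-1/2}$, so $\kappa(\tilde v)\le CN^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We always have $|\tilde L_l|\le\Lambda K^t$ and $\|\tilde\gamma\|_\Theta\le C$, so the claim is immediate for $N$ below any fixed constant. For large $N$ we have $N_l\ge N/(4(l+1)^2)$ for all $l\le J$, and Lemma~\ref{lem:interp} gives $\E\tilde L_l\ge1/(2K)$ for $1\le l\le J$. By the choice of $\lambda$,
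\[
\E(1-\lambda\tilde L_l)^2\le1-\frac\lambda K+\lambda^2\Lambda^2K^{2t}=1-\frac\lambda{2K}=:q^2<1 .
\]
Also $0\le1-\lambda L\le q$.

Let $Z_j=\prod_{l=1}^j(1-\lambda\tilde L_l)$ for $1\le j\le J$. Its factors are independent. Telescoping the product, and using \eqref{eq:product} and Lemma~\ref{lem:interp}, gives
\begin{align*}
\sup_\theta|\E Z_j-(1-\lambda L)^j|&\le Cjq^{j-1}(j+1)^{2\alpha}N^{-\alpha},\\
\|Z_j-(1-\lambda L)^j\|_\Theta&\le Cjq^{j-1}(j+1)^{2\alpha}(m^{-1/2}+N^{-\alpha}),\\
\kappa(Z_j)&\le Cjq^{j-1}(j+1)N^{-1/2}.
\end{align*}
These bounds are summable in $j$. The truncation error is
\[
\Big|\frac1L-\lambda\sum_{j=0}^J(1-\lambda L)^j\Big|\le Kq^{J+1}\le CN^{-\alpha},
\]
because $J\ge\log^2N$. So $B$ is $N$-accurate for $1/L$.

Finally, $\tilde\gamma$ is $N$-accurate for $\gamma(f)$ and independent of $B$. Since $\Phi=\gamma(f)/L$, the same product bounds show that $A=\tilde\gamma B$ is $N$-accurate for $\Phi$.
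\end{proof}

\end{document}
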